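# A Short Proof of the Consistency of Stepwise Goodness-of-Fit in Sub-Exponential Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stepwise Goodness-of-Fit (StGoF) method estimates the number of components of a mixture by summing products of residuals around four-cycles. Its existing analysis for sub-exponential mixtures uses a martingale central limit theorem, an expansion into 81 sums, and a non-splitting theorem for k-means. We give a short proof that uses none of these. The null case reduces to the variance of one quadratic form, and the underfitting case to a deterministic inequality valid for every partition. Exact recovery is proved directly. The original assumptions are incompatible when there are two or more components, so we work under satisfiable conditions that are weaker than those used in the original proof. We also show that our singular value condition has the best possible order.

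**Keywords:** Mixture Models, Sub-Exponential Distributions, Stepwise Goodness-of-Fit, Spectral Clustering.

## 1 Introduction

One way to choose the number $K$ of components in a mixture is to fit $m=1,2,\dots$ clusters and stop when the residuals look like noise. Jin et al. (2022) developed such a procedure, StGoF, for networks. The manuscript *A Stepwise Goodness-of-Fit Method for Estimating the Number of Components in Sub-Exponential Mixtures*, cited below as [SE], adapts it to mixtures. Its main result (Theorem 2) says that the procedure stops by $m=K$. Its Theorem 3 says that it does not stop earlier.

The proof in [SE] writes each residual as signal plus noise plus refitting error, and estimates the resulting $3^4$ sums type by type. This requires a nonrandom partition at every $m\le K$, which is obtained from the Non-Splitting Property (NSP). The NSP rests in turn on a k-means theorem of Jin et al. (2022) and on an adaptation of an entrywise perturbation theorem of Chen et al. (2021).

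We know of no other proof for this procedure, but related statistics have been analyzed. Lei (2016, Theorem 3.3) showed for block models that the largest singular value of an underfitted residual is large, whichever labels are used. Qing (2026a) studies a similar statistic for latent class models, taking exact recovery as an assumption. Qing (2026b) gives an elementary analysis of singular value thresholding for Gaussian mixtures. These results do not cover the four-cycle score.

Our proof avoids the expansion altogether. It has three parts.

- **Null case.** Under the true partition, the refitted residual matrix still has independent columns. The statistic is a sum of inner products of independent matrices, so the decomposition of Hoeffding (1948) bounds its variance at once.
- **Underfitting case.** We compare the statistic with the fourth power of the residual norm for each realization of the data. Lei's observation then makes the NSP unnecessary. The pigeonhole step and the trace comparison also appear in [SE, Lemmas S.3 and S.6], where they are applied to the noiseless residual.
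- **Exact recovery.** This is needed only at $m=K$. We use the leave-one-out idea of Zhang and Zhou (2022, Theorems 2.1 and 2.2), in a form that follows from one matrix identity.

**Organization.** Section 2 describes the model and the procedure. Section 3 states the results. Section 4 explains why the printed statements need correction and treats an estimated noise level. The theorems are proved in the Supplementary Material.

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry of $A$. Its $k$-th singular value is $\sigma_k(A)$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero, and
$$S(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
We set $\|\xi\|_{\psi_1}=\inf\{t>0:\mathbb E e^{|\xi|/t}\le2\}$. Positive constants $c,C$ do not depend on $n$ and may change between lines. Limits are taken as $n\to\infty$.

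## 2 Model and Methodology

Fix $K\ge 1$. We observe row vectors
$$X_i=\theta_{z_i}+\epsilon_i\in\mathbb R^p,\qquad 1\le i\le n,$$
with nonrandom labels $z_i\in\{1,\dots,K\}$. In matrix form, $X=P+E$. Put
$$\mathcal C_k=\{i:z_i=k\},\qquad \Delta=\min_{k\ne l}\|\theta_k-\theta_l\|,\qquad \sigma_k=\sigma_k(P),\qquad N=n+p.$$

Fix $\beta\in(4,8)$, and let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. The procedure of [SE] starts at $m=1$.

**(a) Community detection.** Partition the observations into $m$ groups by minimizing the k-means objective on the rows of the matrix of the $m$ leading left singular vectors of $X$.

**(b) Matrix correction.** Let $H^{(m)}$ be the orthogonal projection on $\mathbb R^n$ that averages within these groups. Form $R^{(m)}=(I-H^{(m)})X$.

**(c) Goodness-of-fit.** Compute $\phi_N^{(m)}=Q(R^{(m)})/\sqrt{C_N}$, where $C_N=2\sigma^8(np)^{\beta/2}$ and
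$$Q(R)=\sum_{i_1,i_2,i_3,i_4\text{ distinct}}S(R)_{i_1i_2}S(R)_{i_2i_3}S(R)_{i_3i_4}S(R)_{i_4i_1}.$$

**(d) Termination.** If $\phi_N^{(m)}\le z_\alpha$, return $\widehat K_\alpha=m$. Otherwise move to $m+1$.

A nonzero term of $Q(R)$ alternates between row and column indices, and may start with either kind. Hence
$$Q(R)=2\sum_{i\ne k}\ \sum_{j\ne l}R_{ij}R_{kj}R_{il}R_{kl}.\tag{1}$$

We use the following conditions.

**Assumption A.** *The entries of $E$ are independent and centered, with $\|\epsilon_{ij}\|_{\psi_1}\le\sigma$.*

**Assumption B.** *We have $p=O(n)$, and $\min_k|\mathcal C_k|\ge\alpha_0n$ for a constant $\alpha_0>0$.*

**Assumption C.** *If $K\ge2$, then $\Delta\ge c\sigma\sqrt n$ and $\|P\|_\infty=o(n^{-1/4}\Delta)$.*

**Assumption D.** *If $K\ge2$, then $\sigma_K=\omega(\sigma\sqrt n\log n)$.*

**Remark 1.** Each condition follows directly from hypotheses used in [SE]. Assumptions A and B are contained in its Assumptions 1, 2 and 6. Assumption C follows from its Assumptions 3 and 5, which require $\Delta=\omega(\sigma\sqrt n)$ and $\|P\|_\infty\le C_P$, with $\sigma$ and $C_P$ fixed.

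For the singular value, Assumption 3 of [SE] lists only $\sigma_K=\omega(\sigma\sqrt N)$. However, the proof there invokes its Theorem S.1, which requires $\sigma_K=\omega(\kappa(P)\sigma\sqrt N)$, where $\kappa(P)=\sigma_1/\sigma_K$ is the condition number. Since $\sigma_1\ge\sqrt{\alpha_0n}\,\Delta/2$, this forces $\sigma_K=\omega(\sigma n^{3/4})$. Assumption D is weaker.

**Remark 2.** For $K\ge2$, Assumptions 5 and 6 of [SE] give $\Delta\le2C_P\sqrt p=O(\sqrt n)$, contradicting its Assumption 3. Thus the printed assumptions can hold only for $K=1$, and every model satisfying them satisfies A–D. Our proofs make no use of this contradiction. Assumptions A–D can be met for every $K$, for example with fixed $\sigma$ and orthogonal centers that have bounded entries and norms of order $\sqrt n$.

## 3 Theoretical Guarantee

The only property of step (a) that we need is the following. We neither use nor claim the NSP for $m<K$.

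**Theorem 1 (Exact recovery).** *Under Assumptions A, B and D, step (a) with $m=K$ returns the true partition with probability $1-O(n^{-5})$.*

**Theorem 2 (Null case: $m=K$).** *Under Assumptions A, B and D, for all $t>0$,*
$$\mathbb P\big(|\phi_N^{(K)}|>t\big)\le Cn^{-5}+Ct^{-2}(np)^{2-\beta/2}.$$
*In particular, for every $\alpha\in(0,1/2)$,*
$$\mathbb P(\phi_N^{(K)}\le z_\alpha)\to1\qquad\text{and}\qquad\mathbb P(\widehat K_\alpha\le K)\to1.$$

These limits strengthen the lower bounds $1-\alpha+o(1)$ of [SE]. Section 4.1 shows that those bounds fail for $\alpha\ge1/2$.

**Theorem 3 (Underfitting case: $m<K$).** *Under Assumptions A, B and C, with probability $1-O(n^{-5})$,*
$$\phi_N^{(m)}\ge c\,n^{4-\beta/2}\qquad\text{for all }1\le m<K,$$
*whichever partitions step (a) returns. If Assumption D also holds, then*
$$\mathbb P(\widehat K_\alpha=K)\to1$$
*for every fixed $\alpha\in(0,1/2)$, and also when $\alpha\to0$ with $z_\alpha=o(n^{4-\beta/2})$.*

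## 4 Discussion

Nothing in this section is needed to prove Theorems 1–3.

### 4.1 On the Range of the Cut-Off

Theorem 2 of [SE] is printed for $0<\alpha<1$, but its proof chooses a number in $(0,z_\alpha)$ and so presumes $\alpha<1/2$. This restriction is necessary.

Take $K=1$, $\theta_1=(1,\dots,1)$, independent random signs as noise, and $p=Ln$ for a fixed integer $L$. In (S.1) below, every $\mu_j$ then has off-diagonal entries $-1/n$. Hence $\mathbb EQ(R^{(1)})=2p(p-1)(1-1/n)$. Lemma S.1 and Chebyshev's inequality give
$$\mathbb P(\phi_N^{(1)}\le0)\le C/L^2+o(1)$$
with $C$ absolute. For any $\alpha\ge1/2$ we have $z_\alpha\le0$, so both printed bounds fail once $L$ is large.

Also, the second display of Theorem 3 in [SE] reads $\mathbb P(\widehat K_\alpha\le K)\le1-\alpha+o(1)$, which our Theorem 2 rules out. We take it to be a misprint for $\mathbb P(\widehat K_\alpha\ne K)\le\alpha+o(1)$, the form in Jin et al. (2022, Theorem 3.3). Our Theorem 3 implies that form.

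### 4.2 The Role of $\sigma_K$

One might try to repair the assumptions of [SE] by relaxing only the bound on $\Delta$ or on $\|P\|_\infty$, while keeping $\sigma_K=\omega(\sigma\sqrt N)$. The null-case theorem would then be false.

**Proposition 1.** *Fix $\beta\in(4,8)$ and a sequence $a=a_n\in[1,\log n]$. There are models with $K=2$, $p=n$, fixed $\sigma$ and $\Delta\sim a\sqrt n$ that satisfy Assumptions A–C and have $\phi_N^{(2)}\to\infty$ in probability. They can be chosen with either*

*(i) random signs as noise, $\|P\|_\infty=a$ and $\sigma_2\asymp\sqrt{n\log n}$; or*

*(ii) $\sigma_2\asymp\sqrt n\log n$.*

Case (i), with $a=1$ or $a\to\infty$, excludes both repairs. Case (ii) shows that the order in Assumption D cannot be lowered.

### 4.3 The Role of $\sigma$

Step (c′) of [SE] replaces $\sigma$ by $\widehat\sigma$, the largest within-group sample variance over all columns and all groups with at least two members. This multiplies the score by $(\sigma/\widehat\sigma)^4$. In addition to A–D, suppose as in [SE] that $\sigma$ is fixed, $\|P\|_\infty\le C_P$ and $\operatorname{Var}(\epsilon_{ij})\ge\tau^2>0$.

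On the event of Lemma S.3, every partition has $\widehat\sigma\le2\|X\|_\infty^2=O(\log^2n)$. The underfitted scores grow polynomially, so they still diverge. Under the true partition, $\widehat\sigma$ is at least the sample variance of the first column on $\mathcal C_1$. This is at least $\tau^2-o_{\mathbb P}(1)$ by Chebyshev's inequality, so the null score still tends to zero. Consistency therefore holds for step (c′) too.

## References

[SE] *A Stepwise Goodness-of-Fit Method for Estimating the Number of Components in Sub-Exponential Mixtures.* Manuscript.

Chen, Y., Chi, Y., Fan, J., and Ma, C. (2021). Spectral methods for data science: A statistical perspective. *Foundations and Trends in Machine Learning*, 14(5):566–806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325.

Jin, J., Ke, Z. T., Luo, S., and Wang, M. (2022). Optimal estimation of the number of communities. *Journal of the American Statistical Association*, 118(543):2101–2116. arXiv:2009.09177.

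Kumar, A. and Kannan, R. (2010). Clustering with spectral norm and the k-means algorithm. arXiv:1004.1823.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *The Annals of Statistics*, 44(1):401–424.

Qing, H. (2026a). Goodness-of-fit tests for latent class models with ordinal categorical data. arXiv:2602.21572.

Qing, H. (2026b). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.

Vershynin, R. (2018). *High-Dimensional Probability*, first edition. Cambridge University Press.

Zhang, A. Y. and Zhou, H. H. (2022). Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855.

# Supplementary Material

Rescaling $X$ and $\sigma$ together changes neither the partitions nor the scores. We therefore take $\sigma=1$ in Sections S.1–S.6, so that $\mathbb E\epsilon_{ij}^2\le4$ and $\mathbb E\epsilon_{ij}^4\le48$.

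Besides Weyl's inequality $|\sigma_k(A+B)-\sigma_k(A)|\le\|B\|$, we quote two textbook facts, both with absolute constants.

**(F1)** (Bernstein's inequality; Vershynin, 2018, Theorem 2.8.2.) Let $\xi_j$ be independent and centered with $\|\xi_j\|_{\psi_1}\le1$, and let $v$ be a unit vector. Then $\mathbb P(|\sum_jv_j\xi_j|\ge t)\le2e^{-ct}$ for $t\ge1$.

**(F2)** (Vershynin, 2018, Theorem 4.4.5.) An $n\times p$ matrix with independent centered entries bounded in absolute value by $L$ has norm at most $CL\sqrt N$ with probability at least $1-2e^{-N}$.

## S.1 Proof of Theorem 2

**Lemma S.1.** *Let $H$ be a nonrandom orthogonal projection of rank $K$, and put $Q_0=Q((I-H)E)$. Under Assumption A,*
$$|\mathbb EQ_0|\le Cp^2,\qquad\operatorname{Var}(Q_0)\le C(p^3+n^2p^2),$$
*where $C$ depends only on $K$.*

Let $H$ average within the true clusters, so that $HP=P$. By Theorem 1, $R^{(K)}=(I-H)E$ outside an event of probability $O(n^{-5})$. Since $p=O(n)$, the lemma gives $\mathbb EQ_0^2\le C(np)^2$. Markov's inequality yields
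$$\mathbb P(|\phi_N^{(K)}|>t)\le Cn^{-5}+\frac{\mathbb EQ_0^2}{t^2C_N}\le Cn^{-5}+Ct^{-2}(np)^{2-\beta/2}.$$
For $t=z_\alpha>0$ this tends to zero, because $\beta>4$. Finally, $\phi_N^{(K)}\le z_\alpha$ implies $\widehat K_\alpha\le K$. ∎

## S.2 Proof of Lemma S.1

Put $M=I-H$, let $e_j$ be the $j$-th column of $E$, and define
$$W_j=\operatorname{off}(Me_je_j^TM),\qquad\mu_j=\mathbb EW_j,\qquad\xi_j=W_j-\mu_j.$$
The matrices $W_j$ are independent. By (1),
$$\frac{Q_0}2=\sum_{j\ne l}\langle W_j,W_l\rangle=\sum_{j\ne l}\langle\mu_j,\mu_l\rangle+2\sum_j\Big\langle\xi_j,\sum_{l\ne j}\mu_l\Big\rangle+2\sum_{j<l}\langle\xi_j,\xi_l\rangle.\tag{S.1}$$
The random summands on the right are centered. They are also pairwise uncorrelated, since in the product of two different ones some $\xi_j$ occurs exactly once.

*Mean.* The covariance matrix $D_j$ of $e_j$ is diagonal, with $\|D_j\|\le4$. Therefore
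$$\mu_j=\operatorname{off}(MD_jM-D_j)=-\operatorname{off}(HD_j+MD_jH),$$
and $\|\mu_j\|_F\le8\|H\|_F=8\sqrt K$. This gives $|\mathbb EQ_0|\le Cp^2$.

*Variance.* Let $A$ be nonrandom and symmetric with zero diagonal, and put $B=MAM$. Then $\langle W_j,A\rangle=e_j^TBe_j$, so
$$\mathbb E\langle\xi_j,A\rangle^2=\sum_iB_{ii}^2\operatorname{Var}(\epsilon_{ij}^2)+4\sum_{i<k}B_{ik}^2\,\mathbb E\epsilon_{ij}^2\,\mathbb E\epsilon_{kj}^2\le48\|B\|_F^2\le48\|A\|_F^2.$$
Taking $A=\sum_{l\ne j}\mu_l$ shows that each of the $p$ linear terms in (S.1) has variance at most $Cp^2$. Conditioning on $\xi_l$ and taking $A=\xi_l$ gives
$$\mathbb E\langle\xi_j,\xi_l\rangle^2\le48\,\mathbb E\|\xi_l\|_F^2\le48\,\mathbb E\|W_l\|_F^2\le48\,\mathbb E\|e_l\|^4\le Cn^2.$$
There are fewer than $p^2$ such terms. Adding the variances proves the lemma. ∎

## S.3 Proof of Theorem 3

We use a deterministic inequality and a crude bound on the noise.

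**Lemma S.2.** *Let $R$ be the residual matrix of any partition. Suppose that one group contains at least $t\ge1$ members of each of two true clusters, and that $t\Delta^2\ge8\|E\|^2$. Then*
$$Q(R)\ge\frac{t^2\Delta^4}{32}-32\,npN\,\|X\|_\infty^4.$$

**Lemma S.3.** *Under Assumptions A and B, with probability $1-O(n^{-5})$,*
$$\|E\|_\infty\le10\log n\qquad\text{and}\qquad\|E\|\le C\sqrt n\log n.$$

Work on the event of Lemma S.3, and consider any partition into $m<K$ groups. Each true cluster has at least $t=\lceil\alpha_0n/K\rceil$ members in some group. Since $m<K$, one group serves two clusters in this way.

By Assumption C, $t\Delta^2\ge cn^2\ge8\|E\|^2$ for large $n$, and
$$npN\|X\|_\infty^4\le Cn^3\big(\|P\|_\infty^4+\log^4n\big)=o(n^2\Delta^4).$$
Lemma S.2 now gives $Q(R)\ge cn^2\Delta^4\ge cn^4$. Dividing by $\sqrt{C_N}\le Cn^{\beta/2}$ proves the first claim. Combining it with Theorem 2 at the threshold $z_\alpha$ proves the second. ∎

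## S.4 Proof of Lemma S.2

Without the restrictions $i\ne k$ and $j\ne l$, the double sum in (1) equals $\operatorname{tr}((RR^T)^2)\ge\|R\|^4$. The restrictions remove at most $np^2+n^2p=npN$ terms. Each residual is an entry of $X$ minus an average of entries, so $\|R\|_\infty\le2\|X\|_\infty$. Thus
$$Q(R)\ge2\|R\|^4-32\,npN\|X\|_\infty^4.$$

Within the given group, choose sets $J,J'$ of size $t$ from the two clusters. The unit vector $w=(\mathbf 1_J-\mathbf 1_{J'})/\sqrt{2t}$ sums to zero on every group, so $w^TR=w^TX$. Therefore
$$\|R\|\ge\|w^TP\|-\|E\|\ge\sqrt{t/2}\,\Delta-\|E\|\ge\sqrt{t/8}\,\Delta.$$
Substituting this into the previous display proves the lemma. ∎

## S.5 Proof of Lemma S.3

Put $L=10\log n$ and $E'_{ij}=\epsilon_{ij}\mathbf 1\{|\epsilon_{ij}|\le L\}$. Since $\mathbb P(|\epsilon_{ij}|>L)\le2n^{-10}$, we have $E=E'$ with probability $1-O(n^{-8})$. As $\epsilon_{ij}$ is centered, the Cauchy–Schwarz inequality gives $|\mathbb EE'_{ij}|\le(8n^{-10})^{1/2}$, so $\|\mathbb EE'\|=O(n^{-4})$. Now apply (F2) to $E'-\mathbb EE'$, whose entries are bounded by $2L$. ∎

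## S.6 Proof of Theorem 1

The case $K=1$ is trivial, so let $K\ge2$. Write $U\Sigma V^T$ for the rank-$K$ truncated SVD of $X$, and put $s=\sigma_K(X)$ and $\rho=\|E\|/s$. On the event of Lemma S.3, Weyl's inequality and Assumption D give
$$s=\omega(\sqrt n\log n),\qquad\rho=o(1).$$
Put $G=V\Sigma^{-1}$, so that $\|G\|=1/s$ and $U=XG$. The points clustered in step (a) are
$$u_i=y_{z_i}+\epsilon_iG,\qquad\text{where }y_k=\theta_kG.$$
Steps 1 and 2 are deterministic and use only Assumption B and $\rho=o(1)$.

*Step 1: the fitted centers.* The singular values of $PG=U-EG$ lie in $[1-\rho,1+\rho]$. They are also the singular values of the square matrix with rows $|\mathcal C_k|^{1/2}y_k$, so these rows are asymptotically orthonormal. In particular, $\|y_k\|=O(n^{-1/2})$, and $\|y_k-y_l\|\ge n^{-1/2}$ for $k\ne l$ and large $n$.

Let the centers $\nu_k$ and labels $\widehat z_i$ minimize the k-means objective. We use the standard comparison with the true labels (see Kumar and Kannan, 2010). The optimal cost is at most $\sum_i\|u_i-y_{z_i}\|^2=\|EG\|_F^2\le K\rho^2$, so
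$$\sum_i\|y_{z_i}-\nu_{\widehat z_i}\|^2\le4K\rho^2=o(1).\tag{S.2}$$
Since $|\mathcal C_k|\ge\alpha_0n$, each $y_k$ lies within $o(n^{-1/2})$ of a fitted center. The separation of the $y_k$ makes these $K$ centers distinct. After relabeling,
$$\|\nu_k-y_k\|=o(n^{-1/2}),\qquad1\le k\le K.\tag{S.3}$$

*Step 2: deleting a row.* Let $X_{-i}$ be $X$ without row $i$. Let $\Pi_i$ project onto the span of its $K$ leading right singular vectors, and put $\Gamma=I-\Pi_i$. Since $P$ has rank at most $K$,
$$\|X_{-i}\Gamma\|=\sigma_{K+1}(X_{-i})\le\|E\|.$$
Any other observation in the same cluster is a row of $X_{-i}$ within distance $2\|E\|$ of $X_i$. Hence $\|X_i\Gamma\|\le3\|E\|$.

We have $V=(X_{-i}^TX_{-i}+X_i^TX_i)V\Sigma^{-2}$ and $X_iV=u_i\Sigma$. Since $\Gamma$ commutes with $X_{-i}^TX_{-i}$,
$$\Gamma V=(X_{-i}\Gamma)^T(X_{-i}\Gamma)\,\Gamma V\,\Sigma^{-2}+(X_i\Gamma)^Tu_i\Sigma^{-1}.$$
Taking norms gives $\|\Gamma V\|\le\rho^2\|\Gamma V\|+3\rho\|u_i\|$. Thus $\|\Gamma V\|\le4\rho\|u_i\|$ once $\rho\le1/2$. For any row vector $x$ with $\|x\|\le\|E\|$, splitting $x=x\Pi_i+x\Gamma$ now yields
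$$\|xG\|\le\|x\Pi_i\|/s+4\rho^2\|u_i\|.\tag{S.4}$$

*Step 3: conclusion.* The projection $\Pi_i$ is independent of $\epsilon_i$. Condition on it and apply (F1) to each vector of an orthonormal basis of its range. A union bound gives $\max_i\|\epsilon_i\Pi_i\|\le C\log n$ with probability $1-O(n^{-5})$. On this event, (S.4) gives
$$\|\epsilon_iG\|\le\frac{C\log n}{s}+4\rho^2\big(\|y_{z_i}\|+\|\epsilon_iG\|\big).$$
Hence $\max_i\|u_i-y_{z_i}\|=o(n^{-1/2})$. By (S.3) and the separation of the $y_k$, the unique center nearest to $u_i$ is $\nu_{z_i}$. Therefore $\widehat z_i=z_i$ for all $i$. ∎

This completes the proofs of Theorems 1–3.

## S.7 Proof of Proposition 1

Fix $0<\gamma<\min\{1/2,\,2-\beta/4\}$. Let $p=n$ be even, let both clusters have size $n/2$, and set
$$\theta_1=(\underbrace{0,\dots,0}_{d},a,\dots,a),\qquad\theta_2=(\underbrace{h,\dots,h}_{d},0,\dots,0).$$
Start with independent uniform signs as noise.

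- In case (i), take $d=\lceil\gamma\log_2n\rceil$ and $h=1/2$.
- In case (ii), take $d=1$ and $2h=\gamma\log n$. Independently multiply each noise entry of the first column by $2h$ with probability $n^{-\gamma}$.

In both cases $\mathbb Ee^{|\epsilon_{ij}|}\le e+1<4$, and Assumptions A–C hold with $\sigma=2$. Put $b=\|\theta_2\|$, which tends to infinity. The centers are orthogonal, so $\sigma_2=b\sqrt{n/2}$ has the stated order.

The first noise column has expected squared norm $O(n)$, and (F2) applies to the remaining columns. Hence $\|E\|=O_{\mathbb P}(\sqrt n)$. With probability tending to one, we therefore have $s\sim b\sqrt{n/2}$ and $\rho=o(1)$, so Steps 1 and 2 of Section S.6 apply.

Let $\epsilon_i'$ be $\epsilon_i$ with its first $d$ coordinates set to zero. Define
$$T_0=\{i\in\mathcal C_1:\epsilon_i-\epsilon_i'=2\theta_2\},\qquad T=\{i\in T_0:\|\epsilon_i'\Pi_i\|^2\le b\}.$$
The size of $T_0$ is binomial with mean of order $n^{1-\gamma}$. The event $\{i\in T_0\}$, the vector $\epsilon_i'$ and the projection $\Pi_i$ are independent, and $\mathbb E\|\epsilon_i'\Pi_i\|^2\le2$. Markov's inequality gives $\mathbb E|T_0\setminus T|\le(2/b)\,\mathbb E|T_0|$. So $|T|\asymp n^{1-\gamma}$ with probability tending to one.

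For $i\in T$ we have $u_i=y_1+2y_2+\epsilon_i'G$. By (S.4),
$$\|\epsilon_i'G\|\le\sqrt b/s+4\rho^2\big(\|y_1+2y_2\|+\|\epsilon_i'G\|\big),$$
so $\|\epsilon_i'G\|=o(n^{-1/2})$ uniformly on $T$. The vectors $\sqrt{n/2}\,y_k$ are asymptotically orthonormal, so (S.3) gives
$$n\|u_i-\nu_1\|^2\to8,\qquad n\|u_i-\nu_2\|^2\to4.$$
Thus the second fitted group contains $T$. By (S.2), it also contains all but $o(n)$ members of $\mathcal C_2$. Lemma S.2 applies with $t=|T|$ and gives
$$\phi_N^{(2)}\ge n^{-\beta/2}\big(cn^{4-2\gamma}-Cn^3\log^4n\big).$$
The right side tends to infinity by the choice of $\gamma$. ∎
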